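# Limits of Edge-Based Reward Assignment in Multi-Agent Bandit Learning for Small-Cell Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the long-run reward of the edge-based multi-agent multi-armed bandit (MAMAB) caching algorithm of Xu, Tao and Shen. The algorithm performed best among their learning methods in stationary simulations, but was left without a guarantee. We show that it has no constant-factor guarantee, even when preferences are stationary and its coordinate ascent runs to convergence.

First, we construct planar networks with unit caches, in which each user is covered by at most $k$ base stations, where the algorithm earns at most a fraction $3/(k+1)+\varepsilon$ of the optimum. This holds almost surely, from every initial state, and even with an exact optimizer. With the standard upper confidence bound, every rank-based way of dividing rewards among groups of at most $r+1$ stations is similarly limited to $O(r/k)$, on networks that need not be planar.

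Second, we determine the worst case over initial states. For each fixed $k\ge3$, the ratio of the edge-based algorithm on $M$ stations is $\Theta(1/M)$, whereas it is at least $1/2$ for $k\le2$.

## I. Introduction

When the coverage areas of small base stations (SBSs) overlap, the value of a cached file depends on what nearby SBSs store. With known demand, cache placement is a monotone submodular maximization problem and admits constant-factor approximations [2]. With unknown demand, the SBSs must also learn how their decisions interact.

Xu, Tao and Shen [1] treat this learning problem as a MAMAB. Their agent-based algorithms store a number of averages that can be exponential in the size of a neighborhood. For these, they follow [3] and give a logarithmic regret bound against one half of the optimum. Their edge-based algorithm builds on [4] and stores averages only for single SBSs and pairs. When an SBS serves a user, its reward is divided equally among its edges to the SBSs nearer to that user. This algorithm is nearly optimal in their stationary simulations. They note that it has no guarantee, and they identify the design of the reward assignment as the main difficulty.

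Regret bounds for bandits on coordination graphs [5], [6] do not settle the matter. They assume that each local reward has a distribution determined by the local joint action, which can fail here once a user is covered by three SBSs.

Inexact decompositions have been studied in general cooperative games. The work [7] observes that averages collected during joint play can hide a good action. The authors of [8] compare factorizations experimentally, and [9] shows that pairwise terms cannot represent every value function. Closest in spirit is [10], which gives payoff tables whose optimal joint action is not a stable point of certain value factorization methods.

In a general game, however, even a local optimum of the true reward can be arbitrarily poor. In caching, every such local optimum earns half of the optimum [11], [1]. So do independent no-regret learners, because the SBS rewards form a valid utility game [11], [12]. One might therefore expect pairwise coordination to retain a constant factor. We show that it does not. To our knowledge, these are the first bounds in either direction on the approximation ratio of the edge-based algorithm.

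Our contributions concern the stationary environment, with coordinate ascent run to convergence and each user covered by at most $k$ SBSs.

- We give planar networks on which the edge-based algorithm has long-run ratio at most $3/(k+1)+\varepsilon$ from every initial state. The bound covers both perturbed terms that [1] uses in this environment, and every choice among local maxima (Theorem 1(a)).
- We show that a different rank-based assignment does not restore a constant factor. With the upper confidence bound (UCB) term, every such rule on groups of at most $r+1$ SBSs has ratio $O(r/k)$ on some network, not necessarily planar (Theorem 1(b)).
- We prove that the edge-based ratio is always at least $1/(2(1+\ln k)M)$ (Theorem 2). On planar networks with $k=3$, the UCB term and an unfavorable initial phase, it is at most $4/M$ (Theorem 3).

Section II describes the model and Section III defines the algorithms. Section IV gives the bound that holds from every initial state, and Section V treats the worst initial state. Section VI concludes. Proofs are in the appendices.

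*Notations:* Bold capitals denote cache placements. A set of slots has density zero if it contains $o(T)$ of the first $T$ slots. For unit caches, "$m$ is on $f$" means that SBS $m$ caches file $f$.

## II. System Model

### A. Network Model

There are $M$ SBSs and finitely many users. User $u$ can reach a list of SBSs $\mathcal M_u=(1_u,2_u,\ldots)$, sorted by increasing delay $d_{m,u}$. We call this list the *type* of $u$. Every listed delay is below the core network delay $d_0$.

The *coverage degree* is $k=\max_u|\mathcal M_u|$. We write $\Gamma\le M-1$ for the largest number of other SBSs with which one SBS shares users.

A network is *planar* if SBSs and users are points in the plane, $\mathcal M_u$ consists of the SBSs within distance $l_c$ of $u$, and delay is a function $d(\cdot)$ of distance. Our planar examples work for any given continuous, strictly increasing $d$ with $d(l_c)<d_0$. This includes the delay model of [1].

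### B. Cache Model

There are $F$ files of equal size. A placement $\mathbf A=(a_{m,f})\in\{0,1\}^{M\times F}$ puts at most $S$ files at each SBS.

### C. Service Model

In each slot, user $u$ independently requests one file, choosing $f$ with probability $p_{u,f}$. The first SBS $m$ in $\mathcal M_u$ that holds the file serves the request and earns $w_{m,u}=d_0-d_{m,u}$. The expected reward is

$$R(\mathbf A)=\sum_u\sum_f p_{u,f}\max_{m\in\mathcal M_u}a_{m,f}w_{m,u}.$$

We assume that $R^*=\max_{\mathbf A}R(\mathbf A)$ is positive.

## III. Problem Formulation

A *local action* is a triple $e=(m,J,f)$, where $J$ is a set of SBSs other than $m$. It *involves* the SBSs in $\{m\}\cup J$. It is *active* if $m$ caches $f$ and no member of $J$ does.

A rank-based *assignment rule of order* $r\ge1$ specifies, for each $j\ge2$, a probability distribution $\sigma_j$ on the nonempty subsets of $\{1,\ldots,j-1\}$ of size at most $r$. Suppose that user $u$ receives $f$ from $j_u$.

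- If $j=1$, the reward is credited to $(1_u,\emptyset,f)$.
- If $j\ge2$, the fraction $\sigma_j(I)$ is credited to $(j_u,\{i_u:i\in I\},f)$.

The *equal split of order $r$* takes $\sigma_j$ uniform on the subsets of size $\min(r,j-1)$. For $r=1$ this is the edge-based assignment of [1, Algorithm 2]. For $r\ge k-1$ it is their agent-based assignment from the user perspective.

Let $B_e$ be the credit of $e=(m,J,f)$ when all users request $f$ and only $m$ caches it. Only actions with $B_e>0$ are stored. Each has a count $T_e^t$ and an average credit $\overline R_e^t$, which are updated whenever it is active. Its *index* is

$$\widehat R_e^t=\overline R_e^{t-1}+\beta_e(t,T_e^{t-1}).$$

We call the perturbed term $\beta_e\ge0$ *admissible* if, for every $n\ge1$ and $\eta>0$,

$$\lim_{t\to\infty}\beta_e(t,n)=\infty,\qquad \lim_{t\to\infty}\ \sup_{n'\ge\eta t}\beta_e(t,n')=0. \tag{1}$$

Both stationary terms of [1] are admissible. These are the *UCB term* $B_e\sqrt{3\ln t/(2n)}$ and the MAMAB-v2 term $\sqrt{3\ln(B_e^2t)/(2n)}$, read as zero while $B_e^2t<1$.

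A *run* starts from any integers $T_e^0\ge1$ and any averages $\overline R_e^0\ge0$. In slot $t$, before seeing the requests, it plays a placement $\mathbf A^t$ at which no single SBS can increase the total index of the active actions. The choice among such placements is arbitrary. This covers coordinate ascent run to convergence from any starting point, as well as exact maximization. We study the ratio

$$\gamma_T=\frac1{TR^*}\sum_{t=1}^T R(\mathbf A^t).$$

If $\limsup\gamma_T\le c$ almost surely, the expected $\alpha$-approximation regret is linear in $T$ for every $\alpha>c$.

## IV. Performance from Every Initial State

### A. Network Construction

Our examples use a set $H$ of *hubs* $h_1,\ldots,h_n$ and $2N$ *outer* SBSs $m_1,x_1,\ldots,m_N,x_N$. We measure distance in units of $l_c$ and reward in units of $d_0-d(l_c)$.

**Lemma 1.** *For all $n\ge2$, $N\ge1$ and $\xi>0$, these SBSs can be placed in the plane so that there are user locations of all the following types, with every $w_{m,u}$ in $[1,1+\xi]$:*

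1. *$(z)$, for every SBS $z$;*
2. *$(h_1,\ldots,h_n,z)$, for every outer SBS $z$;*
3. *$(x_i,h_1)$ and $(x_i,m_i)$, for every $i$;*
4. *for every hub $h$, a list that consists of all the hubs and ends with $h$.*

*Proof:* See Appendix A.

### B. Upper Bound on the Long-Run Ratio

For $1\le q\le k-1$, let $\rho_q=\sum_{I\ni q}\sigma_k(I)$. When the $k$-th SBS of a user earns a reward, this is the share credited to actions that involve the $q$-th.

**Theorem 1.** *Let $k\ge3$ and $N\ge1$, and fix an assignment rule. Suppose that either*

*(a) $\rho=\rho_1$ and the perturbed term is admissible, or*

*(b) $\rho=\min_q\rho_q$ and the perturbed term is the UCB term.*

*Then there is an instance with $S=1$, coverage degree $k$ and $M=2N+k-1$, planar in case (a), on which every run almost surely satisfies*

$$\limsup_{T\to\infty}\gamma_T\le\frac{3\rho}{1+2\rho}+\frac kN .$$

*The conclusion persists under all sufficiently small changes of the preferences.*

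*Proof:* See Appendix C.

For the edge-based algorithm, $\rho_1=1/(k-1)$, so the planar bound is $3/(k+1)+k/N$. It is below $1/2$ when $k\ge6$ and $N$ is large. With $N=k^2$ it is at most $4/k\le7/\sqrt M$.

Every rule of order $r$ has $\sum_q\rho_q\le r$. Case (b) therefore bounds its ratio by

$$\frac{3r}{k-1+2r}+\frac kN .$$

Thus, with the UCB term, a rank-based rule needs $r\ge(k-1)/4$ to retain the factor $1/2$ on general networks.

The instance is as follows. There are $k-1$ hubs and files $f_1,\ldots,f_N,g$. Put $h^*=h_q$, where $q=1$ in case (a) and $q$ minimizes $\rho_q$ in case (b). Let $W$ be a large integer and $\lambda=\lceil\rho W\rceil+N$. Each user always requests the file listed in Table I.

**Table I. Users for Theorem 1. The first six rows are repeated for $i=1,\ldots,N$.**

| Type | Number of users | File |
|---|---|---|
| $(h_1,\ldots,h_{k-1},m_i)$ | $W$ | $f_i$ |
| $(x_i,h^*)$ | $\lambda$ | $f_i$ |
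| $(x_i)$ | $\lambda+1$ | $g$ |
| $(x_i,m_i)$ | $\lambda+2$ | $f_i$ |
| $(m_i)$ | $\lambda+3$ | $g$ |
| $(h^*)$ | $N-i$ | $f_i$ |
| $(h)$, for each hub $h\ne h^*$ | $W+1$ | $g$ |

In case (b) we add a large number $E$ of further files, each requested by one new user of type $(h^*)$.

A good placement has every $m_i$ on $f_i$. But when $m_i$ takes $f_i$, the SBS $x_i$ leaves that file, and this attracts $h^*$ to it. The hub then takes over all $W$ first-row users of $m_i$, although the indices charge it only about $\rho W$ for doing so. The actions of $m_i$ that do not involve $h^*$ stay active and receive nothing from those users. Their averages fall until $m_i$ abandons $f_i$. The proof shows that this one hub eventually keeps all $N$ stations $m_i$ off their files, outside a set of slots of density zero.

## V. Performance from the Worst Initial State

### A. A General Guarantee

**Theorem 2.** *For every instance, every assignment rule of order $r$ and every admissible perturbed term, every run almost surely satisfies*

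$$\liminf_{T\to\infty}\gamma_T\ge\frac1{(r+1)(1+\ln k)(\Gamma+1)}.$$

*For the equal split with $k\le r+1$, the right side can be replaced by $1/2$.*

*Proof:* See Appendix D.

The last statement is the long-run form of the agent-based guarantee in [1]. We include it to locate the threshold.

### B. A Matching Example

One more covering SBS is enough to lose a factor of order $M$.

**Theorem 3.** *Let $r,N\ge1$, and use the equal split of order $r$ with the UCB term. There is a planar instance with $S=1$, $k=r+2$ and $M=2N+r+1$, and a finite initial phase with the following property. If the counts and averages record all samples of this phase, then every subsequent run satisfies*

$$\limsup_{T\to\infty}\gamma_T\le\frac{2(r+1)}M .$$

*Such a phase occurs with positive probability if placements are drawn uniformly at random until every stored action has appeared.*

*Proof:* See Appendix E.

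For the edge-based algorithm with the UCB term, $k=3$ and even $M\ge4$, the worst-case ratio therefore lies between $1/(4.2M)$ and $4/M$.

The instance has $r+1$ hubs, the files $f_1,\ldots,f_N,g$, and $E$ further files. Its users are listed in Table II, and Lemma 1 places them in the plane.

**Table II. Users for Theorem 3. The first five rows are repeated for $i=1,\ldots,N$.**

| Type | Number of users | File |
|---|---|---|
| $(h_1,\ldots,h_{r+1},m_i)$ | $W$ | $f_i$ |
| $(h_1,\ldots,h_{r+1},x_i)$ | $8$ | $f_i$ |
| $(x_i)$ | $7$ | $g$ |
| $(x_i,m_i)$ | $2$ | $f_i$ |
| $(m_i)$ | $1$ | $g$ |
| $(h)$, for each hub $h$ | $W+9$ | $g$ |
| All hubs with $h$ last, for each hub $h$ | One per further file | That file |

Here exploration itself maintains the error. When a hub explores $f_i$, the SBS $x_i$ leaves that file and $m_i$ takes it. So $m_i$ samples $f_i$ just when its $W$ users are served by a hub. The hubs explore at rate at least of order $E^2\ln t$, while the outer SBSs explore on their own only at rate $O(E\ln t)$. The misleading samples therefore remain dominant forever.

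## VI. Conclusion

The constant-factor guarantee for agent-based caching cannot be extended to edge-based reward assignment. On planar networks, the edge-based ratio can be $O(1/k)$ from every initial state. Its worst case over initial states is $\Theta(1/M)$ for each fixed $k\ge3$.

These are asymptotic results on constructed instances, so they do not conflict with the simulations in [1]. They do not cover $\epsilon$-greedy exploration with fixed $\epsilon$, or assignments that use more than ranks. Theorem 3 also needs the initial samples to be counted. If all counts are instead set to one, as in line 1 of [1, Algorithm 2], Theorems 1 and 2 still apply. They place the worst-case ratio, over all $k$, between $\Omega(1/(M\ln M))$ and $O(1/\sqrt M)$. Closing that gap and making Theorem 1(b) planar remain open.

## Appendix A: Proof of Lemma 1

Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$ and let $\zeta>0$ be small. Put $h_j$ at $\zeta\mathbf e(\psi_j)$, where $\psi_1=0$ and $2\pi/3<\psi_2<\cdots<\psi_n<5\pi/6$. Choose these angles generically, to avoid ties in distance. Put $m_1,x_1,\ldots,m_N,x_N$, in this order, at points $(2-2\zeta)\mathbf e(\phi_z)$ with distinct angles $\phi_z\in(0,\pi/6)$.

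The unit disk centered at $\mathbf e(\theta)$ meets the circle of radius 2 about the origin only at $2\mathbf e(\theta)$. Hence, for small $\zeta$, a user within $2\zeta$ of $\mathbf e(\theta)$ reaches no outer SBS with angle other than $\theta$. Also, every user ranks the hubs by angular distance from its own direction. The following locations therefore have the required types.

- The point $(1+\zeta)\mathbf e(\psi_j)$ has type $(h_j)$. The point $(3-2\zeta)\mathbf e(\phi_z)$ has type $(z)$.
- The point $(1-2\zeta)\mathbf e(\phi_z)$ is within $1-\zeta$ of every hub and at distance 1 from $z$. Its type is $(h_1,\ldots,h_n,z)$.
- The point $\mathbf e(\phi_{x_i})$ is at distance $1-2\zeta$ from $x_i$. Its squared distance to $h_j$ is $1+\zeta^2-2\zeta\cos(\psi_j-\phi_{x_i})$, which is at most 1 only for $j=1$. Its type is $(x_i,h_1)$.
- The point $(1-2\zeta)\mathbf e(\psi_j+\pi)$ reaches exactly the hubs, with $h_j$ last.

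For type $(x_i,m_i)$, take the point farther from the origin among the two at distance $1-\zeta$ from $x_i$ and 1 from $m_i$. At $\zeta=0$ it lies on the ray that bisects these adjacent SBSs, and all other SBSs are strictly out of range. They remain so for small $\zeta$.

All links have length in $[1-3\zeta,1]$. Continuity of $d$ gives the bound on $w_{m,u}$. ∎

## Appendix B: Common Tools

**Averages.** Let $\mu_e(\mathbf A)$ be the expected credit of $e$ under $\mathbf A$. At successive activations of $e$, the credits minus their conditional means are bounded martingale differences. By the strong law and (1), the following hold almost surely.

- **(A1)** If $e$ is active infinitely often, then $\overline R_e^t$ minus the mean of $\mu_e(\mathbf A^s)$ over its activations $s\le t$ tends to zero.
- **(A2)** If $e$ is active finitely often, then $\widehat R_e^t\to\infty$.

We work on this event throughout.

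**Frequent placements.** Call a placement *frequent* if the slots in which it is played do not have density zero. There are finitely many placements, so the other placements together occupy a set of density zero.

For a frequent $\mathbf A$, there are $\eta>0$ and infinitely many slots $t$ at which $\mathbf A$ is played and has already been played at least $\eta t$ times. We call these its *witness slots*. Along them, the perturbed terms of all active actions tend to zero by (1).

**Comparing files.** Let $S=1$. Let $P$ be the number of pairs $(m,J)$ that occur in stored actions, and put $\tau=1/(8P)$. At most $P$ actions are active at once.

Given numbers $v_e$ and a slot $t$, let $\Delta_m(f)$ be the change in $\sum_{e\text{ active}}v_e$ when $m$ goes from an empty cache to $f$, with the other SBSs as in $\mathbf A^t$. The empty cache has value zero.

**Lemma 2.** *Suppose that every action involving $m$ has $\widehat R_e^t\ge v_e-\tau$, and that the active ones among them have $\widehat R_e^t\le v_e+\tau$. Then the choice of $m$ in $\mathbf A^t$ maximizes $\Delta_m$ to within $1/4$.*

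*Proof:* A move by $m$ switches at most $P$ actions on and at most $P$ off, all involving $m$. It does not increase the total index. It therefore increases the sum of the $v_e$ by at most $2P\tau=1/4$. ∎

**Exploration.** With the UCB term, an action $e$ is active with perturbed term above $\tau/2$ in at most

$$6B_e^2\tau^{-2}\ln t \tag{2}$$

of the first $t$ slots. Indeed, its counts in those slots are distinct positive integers below this number.

**Nominal values.** For Tables I and II, *nominal* credits and rewards are those obtained when all $w_{m,u}=1$ and every user requests its listed file. After fixing the numbers of users, we take $\xi\le1$ so small that every $\mu_e(\mathbf A)$ and $R(\mathbf A)$ differs from its nominal value by less than $\tau/4$. This remains true under small changes of the preferences. In Theorem 1(b), we use any rewards in $[1,1+\xi]$ that decrease along each list. Note that $P$ does not depend on $W$ or on $E\ge1$.

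## Appendix C: Proof of Theorem 1

An action with $J=\emptyset$ or $J=\{x_i\}$ has the same nominal credit whenever it is active. Let $v_e$ be that constant. For any other action, let $v_e=v_e(t)$ be its average nominal credit over its activations in slots $1,\ldots,t-1$, or zero if there are none.

By (A1) and (A2), Lemma 2 applies to $m$ in every sufficiently late slot in which the active actions involving $m$ have perturbed terms at most $\tau/2$. In particular, it applies to all SBSs in late witness slots.

In Steps 1–5, fix a frequent placement $\mathbf A$ and let $t\to\infty$ along its witness slots.

**Step 1: Every hub $h\ne h^*$ is on $g$.** We have $\Delta_h(g)=W+1$. For $f\ne g$, at most $W$ users of $h$ nominally request $f$, so $\Delta_h(f)\le W$. Lemma 2 gives the claim. It holds for every frequent placement, so these hubs are all on $g$ outside a set of density zero.

**Step 2: $x_i$ is on $f_i$ if and only if $m_i$ is not.** We have

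$$\Delta_{x_i}(f_i)=\lambda(1-a_{h^*,f_i})+(\lambda+2)(1-a_{m_i,f_i}),\qquad \Delta_{x_i}(g)=\lambda+1.$$

All other files have value zero, so Lemma 2 again gives the claim.

**Step 3: The averages of $m_i$.** Let $s_i(t)$ count the slots before $t$ in which $m_i$ is on $f_i$ and $h^*$ is not. Suppose that $m_i$ is on $f_i$ in $\mathbf A$. We claim that

$$s_i(t)\ge\frac{3\eta t}{4W} \tag{3}$$

and

$$\sum_{J\ni h^*}v_{(m_i,J,f_i)}=\rho W+o(1). \tag{4}$$

If $h^*$ is not on $f_i$ in $\mathbf A$, then $s_i(t)\ge\eta t$ and (3) holds.

Otherwise, consider the actions $(m_i,J,f_i)$ with $\emptyset\ne J\subseteq H$ that are active in $\mathbf A$. Each has been active at least $\eta t$ times, and has received credit in at most $s_i(t)$ of those slots. Their shares of the first-row reward sum to at most one. With Step 2, this gives

$$\Delta_{m_i}(f_i)\le\lambda+2+\frac{Ws_i(t)}{\eta t}.$$

Since $\Delta_{m_i}(g)=\lambda+3$, Lemma 2 yields (3).

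An action $(m_i,J,f_i)$ with $h^*\in J$ is active only in slots counted by $s_i(t)$. By Step 1, in all but $o(t)$ of these slots no hub is on $f_i$. The action is then active and receives its full share of $W$. By (3), its average tends to that share. These shares sum to $\rho$, which proves (4).

**Step 4: The averages of $h^*$.** Let $W_i$ be the contribution of the first-row users to $\sum_{J\subseteq H}v_{(h^*,J,f_i)}$. We claim that, for every $i$,

$$W-\tfrac14\le W_i\le W. \tag{5}$$

If $q=1$, then $W_i=W$. This settles case (a).

In case (b) with $q\ge2$, let $C_1,C_2$ denote constants independent of $E$ and of the run. The users of the further files credit only actions $(h^*,\emptyset,f)$. Hence $B_e$ is bounded independently of $E$ for every action involving another hub, and there are at most $PF$ such actions. By (2) and the comparison in Step 1, some hub other than $h^*$ is off $g$ in at most $C_1F\ln t+O(1)$ slots before $t$.

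In a late witness slot, the total index of the active actions is at most $C_2$, because the number of users listed for any one file is bounded independently of $E$. If $h^*$ is not on $f_i$, moving it there activates $e=(h^*,\emptyset,f_i)$, which has $B_e\ge E$. Indices are nonnegative, so local maximality gives

$$E\sqrt{3\ln t/(2T_e^{t-1})}\le C_2 .$$

If $h^*$ is on $f_i$, then $T_e^{t-1}\ge\eta t$. In either case, $h^*$ has been on $f_i$ in at least $(E/C_2)^2\ln t-O(1)$ slots.

Since $F=N+1+E$, we can choose $E$ with $(E/C_2)^2\ge8WC_1F$. Then, in all but a fraction $1/(4W)$ of the slots with $h^*$ on $f_i$, the other hubs are on $g$. In those slots every stored action $(h^*,J,f_i)$ with $J\subseteq H$ is active and receives its full share. This proves (5).

**Step 5: The choice of $h^*$.** Steps 1–4 give

$$\Delta_{h^*}(f_i)=W_i+N-i+a_{m_i,f_i}(\lambda-\rho W)+o(1),$$

while all other files have value at most 1. Suppose that some $m_i$ is on $f_i$, and take the least such $i$. By (5) and $\lambda-\rho W\ge N$, file $f_i$ beats every other choice by at least $3/4-o(1)$. Hence $h^*$ is on $f_i$.

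**Step 6: No frequent placement has any $m_i$ on $f_i$.** Suppose otherwise, and let $i$ be the least index for which this happens in some frequent placement. By Step 5, every frequent placement with $m_i$ on $f_i$ also has $h^*$ on $f_i$. Thus $s_i(t)=o(t)$, contradicting (3).

**Step 7: The ratio.** By Steps 1, 2 and 6, every frequent placement has nominal reward at most

$$N(3\lambda+5)+(k-2)(W+1)+W+N.$$

Putting every $m_i$ on $f_i$ and every $x_i$ on $g$ gives at least $N(W+2\lambda+3)$. As $W\to\infty$, the quotient of these bounds tends to

$$\frac{3\rho+(k-1)/N}{1+2\rho}<\frac{3\rho}{1+2\rho}+\frac kN .$$

Actual and nominal rewards differ by less than one, so a large $W$ proves the theorem. The preferences entered only through this closeness of credits and rewards to their nominal values, which proves the last assertion. ∎

## Appendix D: Proof of Theorem 2

**Step 1: A bound on the optimum.** Let $\theta_{m,f}=\sum_{u:1_u=m}p_{u,f}w_{m,u}$. Let $G_m$ be the sum of the $S$ largest values $\theta_{m,f}$, and put $G=\sum_mG_m$.

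The users whose nearest SBS is $m$ can together reach at most $(\Gamma+1)S$ cached files. Each such user yields at most $w_{m,u}$ per request. Hence

$$R^*\le(\Gamma+1)G. \tag{6}$$

**Step 2: The active averages are large.** Whenever $(m,\emptyset,f)$ is active, its expected credit is $\theta_{m,f}$. By (A1) and (A2), its index is at least $\theta_{m,f}-o(1)$.

SBS $m$ could switch to the $S$ files that define $G_m$. By local maximality, the active actions involving $m$ therefore have total index at least $G_m-o(1)$. Each action involves at most $r+1$ SBSs, so the total active index is at least $G/(r+1)-o(1)$.

For any $\eta>0$, a given action is active with count below $\eta t$ in at most $\eta T$ slots $t\le T$. Outside these slots, the active perturbed terms tend to zero by (1). Averages are nonnegative and $\eta$ is arbitrary, so

$$\sum_{t\le T}\ \sum_{e\text{ active at }t}\overline R_e^{t-1}\ge\frac{GT}{r+1}-o(T). \tag{7}$$

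**Step 3: The averages overstate the reward by at most $1+\ln k$.** For $e=(m,J,f)$, let $\mu_e^{\max}$ be its expected credit when only $m$ caches $f$. Then $\mu_e(\mathbf A)\le\mu_e^{\max}$ for every $\mathbf A$, and

$$\sum_{e\text{ active in }\mathbf A}\mu_e^{\max}\le\sum_{u,f}p_{u,f}\sum_{m\in\mathcal M_u}a_{m,f}w_{m,u}\le kR(\mathbf A). \tag{8}$$

Suppose that $e$ is active $n_e$ times in slots $1,\ldots,T$ and receives total credit $y_e$. By (A1), the averages used at its first $\lceil n_e/k\rceil$ activations sum to at most $n_e\mu_e^{\max}/k+o(T)$. The average used at its $j$-th activation is at most $(y_e+O(1))/j$. The remaining activations therefore contribute at most $(y_e+O(1))\ln k$.

By the strong law, $\sum_ey_e=\sum_{t\le T}R(\mathbf A^t)+o(T)$ almost surely. Summing over $e$ and using (8), we find that the left side of (7) is at most

$$(1+\ln k)\sum_{t\le T}R(\mathbf A^t)+o(T).$$

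Together with (6), this proves the first assertion.

**Step 4: The equal split with $k\le r+1$.** Here every user that credits $(m,J,f)$ has exactly $J$ ahead of $m$ in its list. Hence $\mu_e(\mathbf A)=\mu_e^{\max}$ whenever $e$ is active, and $R(\mathbf A)$ is the sum of these values over the active actions.

Along the witness slots of a frequent placement, active indices tend to $\mu_e^{\max}$ and all indices are at least $\mu_e^{\max}-o(1)$. So no single SBS can increase $R$ at that placement. Every placement with this property has $R\ge R^*/2$, by [1, Lemma 1] or [11]. ∎

## Appendix E: Proof of Theorem 3

Take $W\ge\max(8,r)$. Let $v_e$ be the average nominal credit of $e$ over all its earlier activations, including those of the initial phase. Requests are deterministic, so $|\overline R_e^{t-1}-v_e|<\tau/4$ at all times.

Call a slot $t\ge1$ *calm* if all active actions have perturbed term at most $\tau/2$. Call it *outer-calm* if this holds for the active actions that involve an outer SBS. Lemma 2 applies to every SBS in a calm slot, and to the outer SBSs in an outer-calm slot.

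By (2), at most $C'\ln t$ of the first $t$ slots are not calm, and at most $CF\ln t$ are not outer-calm. Neither constant depends on the initial phase. Moreover, $C$ does not depend on $E$, because the users of the further files reach only hubs. Put

$$K=\frac{E^2}{2(2W+18)^2},$$

and choose $E$ so that $CF\le K/(8W)$. Then choose $t_0$ so that, for every $t\ge t_0$, there is a calm slot in $[\sqrt t,t]$ and there are at least $K\ln t$ calm slots before $t$. This choice does not depend on the initial phase.

**Step 1: The initial phase.** Call a placement *$i$-regular* if one of the following holds:

- no hub is on $f_i$, $x_i$ is on $f_i$, and $m_i$ is not;
- some hub is on $f_i$, $m_i$ is on $f_i$, and $x_i$ is not.

Let $\mathbf A_0$ put each $x_i$ on $f_i$ and every other SBS on $g$. Obtain $\mathbf A_{i,h}$ from it by moving $h$ and $m_i$ to $f_i$ and moving $x_i$ to $g$. All these placements are $j$-regular for every $j$.

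Fix a shortest list of placements that activates all stored actions not active in any of these, and let $L_0$ be its length. The list is nonempty because of the further files. Choose an integer $L\ge\max(K\ln t_0,\,8WL_0)$.

The initial phase plays $\mathbf A_0$ and each $\mathbf A_{i,h}$ exactly $L$ times, and then plays the list. Its last slot is the first by which all stored actions have appeared. The random initial phase therefore produces it with positive probability.

**Step 2: In a calm slot, every hub is on $g$.** We have $\Delta_h(g)=W+9$, whereas at most $W+8$ users of $h$ request any other given file. Lemma 2 gives the claim.

**Step 3: The hubs keep exploring.** In a calm slot $s$, consider moving hub $h$ from $g$ to $f_i$. By Step 2, this activates $e=(h,H\setminus\{h\},f_i)$. The last row of Table II gives $B_e\ge E$.

The move switches off actions of $h$ on $g$ and actions of $m_i$ and $x_i$ on $f_i$. Their total index is at most $(W+9)+W+8+P\tau\le2W+18$. Local maximality gives

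$$E\sqrt{3\ln s/(2T_e^{s-1})}\le2W+18,$$

and hence $T_e^{s-1}\ge2K\ln s$.

Put $Q(t)=\max(L,K\ln t)$. Counting the initial phase, each of the following events has occurred at least $Q(t)$ times before any slot $t\ge1$:

- $h$ is the only hub on $f_i$, for any given $h$ and $i$;
- no hub is on $f_i$, for any given $i$.

Indeed, the initial phase supplies $L$ occurrences of each, which suffices for $t<t_0$. For $t\ge t_0$, the first event has occurred at least $K\ln t$ times by the bound above, applied to a calm $s\in[\sqrt t,t]$. The second occurs in every calm slot.

**Step 4: Every outer-calm slot is $i$-regular.** Fix $i$ and use induction on the outer-calm slot $t$. By the induction hypothesis, the number of earlier slots that are not $i$-regular, including initial slots, is at most

$$L_0+CF\ln t\le\frac{Q(t)}{4W}.$$

Consider the action $(m_i,H\setminus\{h\},f_i)$. It receives credit only in irregular slots. It is active with zero credit in every regular slot in which $h$ is the only hub on $f_i$. By Step 3, there are at least $(1-1/(4W))Q(t)$ such slots. So it has received credit in at most a fraction $1/(4W)$ of its activations.

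Similarly, $(x_i,H\setminus\{h\},f_i)$ is active without its full credit only in irregular slots. It receives full credit in every regular slot with no hub on $f_i$. Summing over $h$ gives

$$\sum_h v_{(m_i,H\setminus\{h\},f_i)}\le\frac14,\qquad \sum_h v_{(x_i,H\setminus\{h\},f_i)}\ge8\Bigl(1-\frac1{4W}\Bigr)\ge\frac{31}4 .$$

Apart from $f_i$, the best file for both outer SBSs is $g$, with $\Delta_{x_i}(g)=7$ and $\Delta_{m_i}(g)=1$. We apply Lemma 2 in two cases.

*No hub is on $f_i$.* Then $\Delta_{x_i}(f_i)\ge31/4$, so $x_i$ is on $f_i$. Consequently $\Delta_{m_i}(f_i)\le1/4$, so $m_i$ is not.

*Some hub is on $f_i$.* At most one action $(x_i,H\setminus\{h\},f_i)$ can then be active. Hence $\Delta_{x_i}(f_i)\le8/(r+1)+2\le6$, and $x_i$ is not on $f_i$. Consequently $\Delta_{m_i}(f_i)\ge2$, so $m_i$ is on $f_i$.

This completes the induction.

**Step 5: The ratio.** By Steps 2 and 4, every calm slot has all hubs on $g$, each $x_i$ on $f_i$, and no $m_i$ on $f_i$. Its nominal reward is at most $(r+1)(W+9)+11N$. The slots that are not calm have density zero.

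Putting the hubs on $g$ and each $m_i$ on $f_i$ earns at least $(N+r+1)W$. As $W\to\infty$, the quotient of these bounds tends to

$$\frac{r+1}{N+r+1}=\frac{2(r+1)}{M+r+1}<\frac{2(r+1)}M .$$

A large $W$ proves the theorem. ∎
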